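# Frequent-Itemset Mining using Deterministic Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LSH-Apriori algorithms of Bera and Pratap prune candidate itemsets by random hashing. We show that, for fixed thresholds, the randomness can be removed and the hashing exponent lowered, at a cost polynomial in the number $n$ of transactions.

We give two deterministic constructions for $m$ vectors in $\{0,1\}^n$ with a fixed gap $c>1$. The first is a similarity join for radii proportional to $n$. It attains the exponent $1/c$ of LSH-Apriori with a factor $n^2$. The second is a near neighbor data structure for any radius. For each fixed $\eta>0$, it is built in time $n^{C}m^{1+1/(2c-1)+\eta}$ and answers every query in time $n^{C}m^{1/(2c-1)+\eta}$. More generally, it attains the best space–time trade-off known for randomized structures. The constant $C$ depends on $c$ and $\eta$, so the second construction helps when $n$ is at most a small power of $m$.

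## 1 Introduction

Given a database of $n$ transactions, an itemset is *$\theta$-frequent* if at least $\theta n$ transactions contain it. The Apriori algorithm [1] finds these itemsets one level at a time. It joins pairs of frequent itemsets of size $l$ into candidates of size $l+1$ and counts the support of each candidate. Much of this work is wasted when most candidates fall well below the threshold.

Bera and Pratap [12] treat the join as a near neighbor problem. Suppose that supports at the current level are at most $\alpha n$, and that we wish to discard candidates of support below $(1-\varepsilon)\theta n$. Their padding gives an instance in Hamming space with gap

$$c=\frac{\alpha-(1-\varepsilon)\theta}{\alpha-\theta},$$

on which locality-sensitive hashing (LSH) has exponent $1/c$.

All three of their algorithms are randomized. Two of them can miss frequent itemsets. The third uses CoveringLSH [19] and misses nothing, but it controls false candidates only in expectation. Its bound on the size of the hash family also grows exponentially in $n$ once $n\gg\log m$.

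We ask how far these guarantees can be improved. Can hashing give the exact answer, with a worst-case time bound and no random bits, without losing in the exponent?

### 1.1 Our contribution

We show that it can. The hash functions are computed from the data. Every choice open to the algorithm finds all near pairs, and among these choices it takes one that separates the data well.

- **A join for any number of transactions (Theorem 3).** For fixed relative radii, a deterministic join attains exponent at most $1/c$, with a factor $n^2$ in the running time.
- **A limit for Hamming projections (Proposition 4).** For relative radius below $1/2$, nontrivial projections without false negatives pay a factor $n/\log m$. They also cannot reach the exponent $1/(2c-1)$ when far pairs are at distance close to $n/2$.
- **A deterministic near neighbor structure (Theorem 5).** This is the main result. Up to any fixed $\eta>0$ in the exponents, it attains the whole curve
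$$c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}=\sqrt{2c-1}\tag{1}$$
for space $m^{1+\rho_u}$ and query time $m^{\rho_q}$. The bounds carry a factor $n^C$, with $C$ depending on the fixed parameters. This factor is $m^{o(1)}$ when $n=m^{o(1)}$.

For LSH-Apriori, the last result lowers the exponent from $\frac{\alpha-\theta}{\alpha-\theta+\varepsilon\theta}$ to $\frac{\alpha-\theta}{\alpha-\theta+2\varepsilon\theta}$, with the same factor $n^C$ (Theorem 1).

### 1.2 Related work

Indyk and Motwani [14] obtained the exponent $1/c$, and Andoni and Razenshteyn [9] improved it to $1/(2c-1)$. Andoni, Laarhoven, Razenshteyn and Waingarten [8] obtained the curve (1). These exponents are optimal in restricted models of hashing [8, 10].

The closest work is that of Pagh [19], Ahle [2] and Wei [20], who remove false negatives. Wei does so for the data-dependent exponents. Their structures are Las Vegas: they use random bits, and their time bounds hold in expectation. The structures of Andoni, Haris, Kelman and Onak [7] include one that answers all queries correctly, with high probability over a randomized construction.

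Among fully deterministic results, Indyk [13] gives a $(3+\epsilon)$-approximation with query time polynomial in $n$ and $\log m$, using space $m^{O(1/\epsilon^6)}$. Karppa et al. [15] and Alman, Chan and Williams [4] give subquadratic offline algorithms through matrix multiplication. For finding approximate neighbors offline with $c$ close to 1, [4] is faster than hashing. We know of no earlier deterministic construction that attains the LSH exponents.

Several of our ingredients are borrowed:

- Covering families made from greedy pieces and splitters come from [18, 2], and the use of shifts recalls Lautemann [17].
- Alternating between clusters and filters, with different thresholds for data and queries, comes from [9, 8]. The mean of a bucket also guides the construction in [11].
- Lemma 6 combines the parity test of [16] with the code of [6].
- The form of our output-sensitive bound is that of [3].
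- Proposition 4 uses the alteration argument of [5].

The step that makes the data-dependent scheme deterministic is Lemma 7. One greedy procedure either finds a large cluster, or finds coordinates on which *every* filter has a small bucket.

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 states the result for Apriori. Section 4 gives the two constructions, and Section 5 concludes. The proofs are in the Appendix.

## 2 Background

| Notation | Meaning |
|---|---|
| $n$ | number of transactions, or length of the vectors |
| $m$ | number of vectors in a join or data structure |
| $\mathcal D_l,\ m_l$ | frequent itemsets of size $l$, and their number |
| $\alpha n$ | upper bound on supports in $\mathcal D_l$ |
| $c_{l+1}$ | number of candidates at level $l+1$ |
| $g_{l+1}$ | number of those candidates with support at least $(1-\varepsilon)\theta n$ |

We work on a RAM with words of $O(\log(nm))$ bits. Inner products are normalized, so $\langle u,v\rangle=\frac1n\sum_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. For binary vectors,

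$$d(x,y):=\|x-y\|^2=\mathrm{Ham}(x,y)/n.$$

### 2.1 Padding

Identify an itemset $I$ with the indicator vector of the transactions that contain it. We take $\alpha$ and $\theta$ rational. After repeating every transaction a constant number of times, $\alpha n$ and $\theta n$ are integers.

Following [12], append two fields of length $\alpha n$ to this vector. In $P(I)$, the first field has $\alpha n-|I|$ ones and the second is zero. In $Q(I)$, the fields are exchanged. Then

$$\mathrm{Ham}(P(I),Q(I'))=2\big(\alpha n-\mathrm{support}(I\cup I')\big).\tag{2}$$

Put $r=2(\alpha-\theta)n$. The union is frequent exactly when this distance is at most $r$. Its support is at least $(1-\varepsilon)\theta n$ exactly when the distance is at most $cr$.

### 2.2 Candidates

Order the items, and group $\mathcal D_l$ into *classes* by the first $l-1$ items of each itemset. A *candidate* is the union of two distinct members of one class. Every frequent itemset of size $l+1$ is a candidate.

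## 3 Deterministic LSH-Apriori

> **Algorithm 1: level $l+1$.** For each class of $\mathcal D_l$:
> 1. Form $P(I)$ and $Q(I)$ for all its members.
> 2. List all pairs $(P(I),Q(I'))$ at Hamming distance at most $r$, by either method of Section 4.
> 3. Output $I\cup I'$ for the listed pairs with $I\neq I'$.

**Theorem 1.** *Fix rationals $0<\theta<\alpha\le1$ and $0<\varepsilon<1$, and fix $\eta>0$. Suppose all supports in $\mathcal D_l$ are at most $\alpha n$. Algorithm 1 is deterministic and outputs exactly $\mathcal D_{l+1}$. Apart from sorting and writing itemsets, it takes time*

$$O\!\left(n^{C}\,(m_l+c_{l+1})^{\rho+\eta}\,(m_l+g_{l+1})^{1-\rho}\right),$$

*where we may take either*

1. *$\rho=1/c$ and $C=2$; or*
2. *$\rho=1/(2c-1)$ and a constant $C=C(\alpha,\theta,\varepsilon,\eta)$.*

**Savings.** Apriori handles all $c_{l+1}$ candidates. Theorem 1 replaces this count by a geometric mean of it and the number of nearly frequent candidates. No error probability accumulates across levels.

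**Overhead.** Counting one support takes time $O(n)$, whereas our bound has the factor $n^C$. The gain therefore occurs when classes are large compared with the number of transactions.

## 4 FI via deterministic hashing

### 4.1 Mask based hashing

A *mask* is a set of coordinates. It defines a hash table in which two vectors collide when they agree on the mask. These are the hash functions of the first and third algorithms in [12].

We start with a covering family on a small set of positions.

**Lemma 2.** *Fix $0<\beta<1$. For large $m$ and $1\le k=O(\log m)$, there are $L=O(\log^2m)$ and a family $\mathcal F_k$ of subsets of $[L]$ such that:*

- *every member has size at least $k$ and at most $O(\log m)$;*
- *every subset of $[L]$ of size at most $\beta L$ is disjoint from some member.*

*The size of $\mathcal F_k$ and the time to construct it deterministically are at most $(1-\beta)^{-k}m^{o(1)}$.*

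Let $A,A'\subseteq\{0,1\}^n$ each consist of $m$ vectors, and fix rationals $0<\beta<\beta'<1$. Index the coordinates by $\mathbb Z_n$. Given offsets $o_1,\dots,o_L\in\mathbb Z_n$, we use the masks

$$\{j+o_h:h\in F\},\qquad j\in\mathbb Z_n,\ F\in\mathcal F_k.$$

Let $N_i(j,F)$ count the pairs in $A\times A'$ that agree at $j+o_h$ for all $h\in F\cap[i]$. Define

$$\Psi_i=\sum_{j,F}N_i(j,F)\,(1-\beta')^{|F\setminus[i]|}.$$

Then $\Psi_L$ is the total number of collisions.

> **Algorithm 2: join by masks.**
> 1. For $k=1,2,\dots$, up to the first $k$ with $m(1-\beta')^k\le1$, construct $\mathcal F_k$. Choose $o_1,\dots,o_L$ in order, with $o_i$ minimizing $\Psi_i$.
> 2. Keep the $k$ with the smallest $\Psi_L$. Test every colliding pair, and report those with $d\le\beta$.

**Theorem 3.** *Fix rationals $0<\beta<\beta'<1$, and put*

$$\rho_1=\frac{\ln(1-\beta)}{\ln(1-\beta')}\le\frac{\beta}{\beta'}.$$

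*Let $T$ be the number of pairs in $A\times A'$ with $d\le\beta'$. Algorithm 2 reports exactly the pairs with $d\le\beta$. Its tables have at most*

$$n\,m^{2\rho_1+o(1)}(m+T)^{1-\rho_1}$$

*collisions, and its running time is at most $n^2m^{2\rho_1+o(1)}(m+T)^{1-\rho_1}$.*

The next bound applies even to masks chosen with knowledge of the data.

**Proposition 4.** *Fix $0<\beta<1/2$, and put $\rho_2=\log_2\frac1{1-\beta}$. Suppose every two vectors of $\{0,1\}^n$ with $d\le\beta$ agree on some mask in a family. Then, for every set $A$ of $m$ vectors, the family has*

$$\Omega\!\left(\min\{m^2,\ n\,m^{1+\rho_2}/\log m\}\right)$$

*collisions on $A\times A$.*

Take $\beta'<1/2$ and $n$ at least a large multiple of $\log m$. A random set $A=A'$ then has $T=m$ with high probability. As $\beta'\to1/2$, we have $\rho_1\to\rho_2$. So the collision bound of Theorem 3 is tight in this limit whenever it is below $m^2$, including its factor $n$.

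In the same limit, $c=\beta'/\beta$ gives $1/(2c-1)\to\beta/(1-\beta)<\rho_2$. The smaller exponent therefore needs a different kind of bucket.

### 4.2 Filter based hashing

**Theorem 5.** *Fix $c>1$, $\eta>0$, and $\rho_u\ge0$, $0\le\rho_q\le1$ satisfying (1). There is a constant $C$, depending on these parameters, with the following property.*

*Given $m$ vectors in $\{0,1\}^n$ and a radius $1\le r\le n$, a deterministic algorithm builds a data structure in time and space $O(n^Cm^{1+\rho_u+\eta})$. For every query $y\in\{0,1\}^n$, the structure deterministically performs either task below.*

1. *If some data vector is within Hamming distance $r$ of $y$, return one within distance $cr$. The time is $O(n^Cm^{\rho_q+\eta})$.*
2. *Report exactly the data vectors within distance $r$ of $y$. The time is $O(n^Cm^{\rho_q+\eta}(1+t)^{1-\rho_q})$, where $t$ is the number of data vectors within distance $cr$.*

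*In particular, one may take $\rho_u=\rho_q=1/(2c-1)$.*

We first make the radius a constant fraction of the dimension.

**Lemma 6.** *Fix $1<c_1<c$. There is a rational $0<\beta\le1/c_1$ such that, for all $1\le r\le n$, an explicit polynomial-time map $\varphi$ from $\{0,1\}^n$ to a Hamming cube satisfies*

$$\mathrm{Ham}(x,y)\le r\ \Rightarrow\ d(\varphi(x),\varphi(y))\le\beta,$$
$$\mathrm{Ham}(x,y)>cr\ \Rightarrow\ d(\varphi(x),\varphi(y))>c_1\beta.$$

*The new dimension is a power of two and is $O(n^4)$.*

From now on, vectors are images under $\varphi$, counted with multiplicity, and $n$ is their length.

**Parameters.** We choose the following constants in order. All are rational.

1. Take $1<c_0<c_1<c$ close to $c$. Put $c_2=(c_0+c_1)/2$ and $\kappa=1-1/c_0$. Take $s\in[\kappa,1/\kappa]$ such that
$$\rho_u'=\frac{(s-\kappa)^2}{1-\kappa^2}\le\rho_u+\frac\eta4,\qquad \rho_q'=\frac{(1-s\kappa)^2}{1-\kappa^2}\le\rho_q+\frac\eta4.$$
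This is possible by continuity, because for $\kappa=1-1/c$ these formulas parametrize (1). Put
$$E=\frac{1+s^2-2s\kappa}{1-\kappa^2}=1+\rho_u'=s^2+\rho_q'.$$
2. Take $\beta$ from Lemma 6. Put $\sigma=(c_0-1)\beta/2$ and $\Lambda=E/(\kappa\sigma)$.
3. Take $\gamma>0$ with $8\gamma\le\min\{\kappa^2,(c_1-c_0)\beta\}$, and small enough that
$$\frac{\rho_u'+10\gamma}{1-6\gamma}\le\rho_u+\frac\eta2,\qquad \frac{\rho_q'+10\gamma}{1-6\gamma}\le\rho_q+\frac\eta2.\tag{3}$$
4. Put $\tau=\gamma/(2\Lambda^3)$, $\nu=\lceil4/(\gamma\tau^2)\rceil$, $\xi=2^{-\nu}$ and $J=2/\xi^2$.
5. Take $\zeta>0$ sufficiently small compared with $\eta/J$.

Set

$$B=\lceil\zeta\ln m\rceil,\qquad b=\tau^2B/2.$$

By doubling all coordinates as often as needed, assume $n\ge B$. We may also assume that $m$ is large and that

$$n^2\le e^{\gamma b}.\tag{4}$$

Otherwise $m$ is bounded by a polynomial in the original dimension, and a linear scan proves Theorem 5.

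**Nodes.** For a *center* $a\in[0,1]^n$, let $R_a(v)$ be $\|v-a\|$ rounded up to a multiple of $\gamma\sigma$. A *shell* is a set of vectors with the same value of $R_a$. There are $O(1)$ such values.

A node of the structure is a pair $(S,a)$, where $S$ is a nonempty shell of data vectors. At this node we write

$$\hat v=\frac{v-a}{\max\{R_a(v),\sigma\}}.$$

The roots are the shells of the data around $a=0$.

**Blocks and weights.** Identify the coordinates with the field $\mathbb F_n$, and fix distinct $e_1,\dots,e_B\in\mathbb F_n$. Each node chooses offsets $o_1,\dots,o_B\in\mathbb F_n$. For $z\in\mathbb F_n^2$, *block $z$* is the sequence of coordinates

$$i_k(z)=z_1+z_2e_k+o_k,\qquad 1\le k\le B.$$

Whatever the offsets, these coordinates are uniform and pairwise independent when $z$ is uniform.

For $0\le k\le B$ and $g\in\{\pm1\}^k$, define

$$w_{z,g}(x)=\prod_{h\le k}\big(1+\tau g_h\hat x_{i_h(z)}\big),$$
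$$W_{z,g}=\sum_{x\in S}w_{z,g}(x),\qquad a_{z,g}=\frac1{W_{z,g}}\sum_{x\in S}w_{z,g}(x)\,x.$$

For a query $y$, define $w'_{z,g}(y)$ by the same product with $s\tau$ in place of $\tau$. All factors lie in $[1/2,3/2]$.

**Filters.** Let $\Theta_u$, $\Theta_q$ and $p$ be the largest integer powers of two not exceeding, respectively,

$$e^{(1-4\gamma)b},\qquad e^{(s^2-4\gamma)b},\qquad e^{-(E+4\gamma)b}.$$

A *filter* is a pair $(z,g)$ with $g\in\{\pm1\}^B$. A data vector *passes* it if $w_{z,g}(x)\ge\Theta_u$. A query passes it if $w'_{z,g}(y)\ge\Theta_q$.

> **Algorithm 3: Build$(S,a)$.**
> 1. If $S$ is empty, stop. Otherwise, for $k=0,\dots,B-1$:
>    - Compute $a_{z,g}$ for all $z$ and all $g\in\{\pm1\}^k$.
>    - If some $a'=a_{z,g}$ has $\|a'-a\|>\xi$, remove from $S$ the *cluster*
>      $$\{x\in S:\|x-a'\|^2\le\|x-a\|^2-\xi^2/2\}.$$
>      Split it into shells around $a'$. For each shell $S'$, create a *cluster child* by Build$(S',a')$. Restart step 1.
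>    - Otherwise choose $o_{k+1}$ to minimize $\sum_z\sum_{g\in\{\pm1\}^{k+1}}W_{z,g}^{\,\nu}$.
> 2. Call the remaining set the *core* $S^\circ$, and store it.
> 3. For each $z$, compute the set $G_z$ of Lemma 8. For each $g\in G_z$, let $S'$ consist of the vectors of $S^\circ$ that pass $(z,g)$. If $S'$ is nonempty, create a *filter child* by Build$(S',a)$.

**Lemma 7.** *A node has at most $4^B$ cluster children, and step 1 restarts at most $4^B$ times. If the core is nonempty, its mean is within distance $\xi$ of $a$ in the norm $\|\cdot\|$. Moreover, every filter is passed by at most $e^{-(1-6\gamma)b}|S^\circ|$ vectors of the core.*

Call a data vector and a query *linked in block $z$* if both pass $(z,g)$ for at least a $p$-fraction of all $g\in\{\pm1\}^B$.

**Lemma 8.** *For each $z$, one can deterministically compute, in time $2^{O(B)}$, a set $G_z\subseteq\{\pm1\}^B$ such that every pair linked in block $z$ passes a common filter $(z,g)$ with $g\in G_z$. Over all blocks together, each data vector passes at most $e^{(\rho_u'+10\gamma)b}$ of the chosen filters. Each query passes at most $e^{(\rho_q'+10\gamma)b}$ of them.*

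Call a core *dense for $y$* if the average of $d(x,y)$ over the core is at most $c_2\beta$. This average can be computed from the coordinate sums of the core.

**Lemma 9.** *Suppose $S^\circ$ is not dense for $y$. Then every $x\in S^\circ$ with $d(x,y)\le\beta$ is linked to $y$ in some block.*

> **Algorithm 4: Search$(y,K)$.** Visit all roots. At each visited node:
> 1. Visit all cluster children.
> 2. If $|S^\circ|\le K$, scan the core. Report the vectors whose original distance from the query is at most $r$.
> 3. Otherwise, if the core is dense for $y$, abort the search.
> 4. Otherwise, visit the filter children whose filters $y$ passes.

To report all near vectors, run Search with $K=1,2,4,\dots$, capped at $m$, until a run does not abort. To find one approximate neighbor, run it with $K=1$. If that run aborts, return a vector of the dense core whose distance from $y$ is at most the average.

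## 5 Conclusion

For fixed thresholds, LSH-Apriori can be made exact and deterministic at its original exponent, with a factor $n^2$. With a larger polynomial factor in $n$, the exponent drops to $1/(2c-1)+\eta$. In dimension $m^{o(1)}$, deterministic near neighbor search in Hamming space thus matches the best randomized exponents, up to an arbitrarily small constant.

The constants in Theorem 5 are very large, and we do not propose it as a practical algorithm. We leave open whether its exponent $C$ can be made independent of $\eta$, and whether the join of Theorem 3 can be made linear in $n$.

# Appendix

Probability is used below only in the analysis.

### Proof of Theorem 1

Exactness follows from (2) and Theorems 3 and 5.

Consider a class of size $M_j$ with $T_j$ ordered pairs at padded distance at most $cr$. We claim that its join takes time

$$O\!\left(n^CM_j^{2\rho+\eta}(M_j+T_j)^{1-\rho}\right).\tag{5}$$

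For the first choice of parameters, apply Theorem 3 with $\beta=2(\alpha-\theta)/(1+2\alpha)$ and $\beta'=c\beta<1$. Since $M_j+T_j\le2M_j^2$, we may replace $\rho_1$ by $1/c$ at the cost of a constant factor.

For the second choice, build the structure of Theorem 5 on the vectors $P(I)$ with $\rho_u=\rho_q=\rho$, and query every $Q(I)$. If query $y$ has $t_y$ vectors within distance $cr$, concavity gives

$$\sum_y(1+t_y)^{1-\rho}\le M_j^{\rho}(M_j+T_j)^{1-\rho}.$$

This proves (5) for the queries, and (5) also covers the construction.

Finally, $\sum_jM_j^2=m_l+2c_{l+1}$ and $\sum_jT_j=m_l+2g_{l+1}$. Summing (5) by Hölder's inequality gives the theorem. ∎

### Proof of Lemma 2

Take a prime $q=\Theta((\log m)^{2/3})$. Put $L=q^2$ and identify $[L]$ with the plane $\mathbb F_q^2$. Let $q'=\lceil q-q^{2/3}\rceil$ and $h=\lceil k/q'\rceil=o(q)$.

Call a subset of a $q$-element set *light* if its density is at most $\beta+q^{-1/3}$. A uniform $h$-subset avoids a given light set with probability at least

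$$\pi=(1-\beta-q^{-1/3}-h/q)^h.$$

There are at most $2^q$ light sets. Greedy covering therefore finds, in time $2^{O(q)}$, a family $\mathcal G$ of at most $2q/\pi$ sets of size $h$ such that every light set avoids one of them.

To form a member of $\mathcal F_k$, choose a slope in $\mathbb F_q$, then $q'$ lines of that slope, then a copy of a member of $\mathcal G$ on each line. Take the union. Its size is $hq'\in[k,k+q]$, and

$$|\mathcal F_k|\le q\,2^q(2q)^q(1-\beta-o(1))^{-(k+q)}=(1-\beta)^{-k}m^{o(1)}.$$

Let $D\subseteq\mathbb F_q^2$ have density at most $\beta$. A uniform nonvertical line has one uniform point in each column, and these points are pairwise independent. The density of $D$ on the line has mean at most $\beta$ and variance at most $1/q$. By Chebyshev's inequality, the intersection fails to be light with probability at most $q^{-1/3}$.

Some slope therefore has at least $q'$ lines on which $D$ is light. On each of them, choose a member of $\mathcal G$ that avoids $D$. ∎

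### Proof of Theorem 3

The inequality $\rho_1\le\beta/\beta'$ follows from the convexity of $-\ln(1-x)$.

*No false negatives.* Fix any offsets and a pair with $d(x,y)\le\beta$. The set $\{h\in[L]:x_{j+o_h}\ne y_{j+o_h}\}$ has average size $L\,d(x,y)\le\beta L$ over $j\in\mathbb Z_n$. For some $j$, Lemma 2 gives an $F$ disjoint from it. The pair collides in table $(j,F)$.

*Collisions.* Fix $o_1,\dots,o_{i-1}$, and let $o_i$ be uniform. Terms of $\Psi$ with $i\notin F$ do not change.

Suppose $i\in F$. A pair with $d>\beta'$ agrees at $j+o_i$ with probability less than $1-\beta'$, so its expected contribution does not increase. Each of the other $T$ pairs contributes at most 1 to each term. Hence the minimizing offset satisfies $\Psi_i\le\Psi_{i-1}+n|\mathcal F_k|T$, and

$$\Psi_L\le n|\mathcal F_k|\big(m^2(1-\beta')^k+LT\big).$$

The algorithm tries the least $k\ge1$ with $m^2(1-\beta')^k\le m+T$. For this $k$,

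$$|\mathcal F_k|\le\big(m^2/(m+T)\big)^{\rho_1}m^{o(1)},$$

which gives the collision bound.

*Time.* Each $N_i(j,F)$ is computed by sorting $2m$ keys of $O(\log m)$ bits. For each $k$ there are at most $nm^{\rho_1+o(1)}$ tables and $Ln$ trial offsets. Step 1 thus takes time $n^2m^{1+\rho_1+o(1)}$. Step 2 takes time $nm^{o(1)}$ per collision, including the removal of duplicates. Both are within the stated bound. ∎

### Proof of Proposition 4

An empty mask gives $m^2$ collisions, so assume that all masks are nonempty. Let $m$ be large and put $\gamma=1/\log m$.

Choose each coordinate independently with probability $\beta-\gamma$. Then add one coordinate from each mask that has not been hit. The resulting set meets every mask, so by hypothesis it has more than $\beta n$ elements. Taking expectations gives

$$\sum_F(1-\beta+\gamma)^{|F|}>\gamma n.$$

Put $\rho=-\log_2(1-\beta+\gamma)\in(0,1)$. A mask $F$ has at most $2^{|F|}$ buckets. By Cauchy–Schwarz, its number of collisions is at least

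$$\max\{m,\ m^22^{-|F|}\}\ge m^{1+\rho}2^{-\rho|F|}=m^{1+\rho}(1-\beta+\gamma)^{|F|}.$$

Sum over $F$, and use $\rho=\rho_2-O(1/\log m)$. ∎

### Proof of Lemma 6

Let $\gamma_0>0$ be a small rational, and let $N$ be the least power of two with $N\ge n/\gamma_0^2$. Fix distinct $f_1,\dots,f_n\in\mathbb F_N$ and a set $Z\subseteq\mathbb F_N$ of size $\lfloor\gamma_0N/r\rfloor$. Its density $\pi$ lies in $[(1-\gamma_0)\gamma_0/r,\ \gamma_0/r]$.

For $(u,v,w,z)\in\mathbb F_N^4$, define

$$\varphi(x)_{u,v,w,z}=\mathrm{Tr}\Big(z\sum_{i:\,uf_i+v\in Z}x_iw^i\Big),$$

where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

Let $D$ be the set of coordinates where $x$ and $y$ differ. Let $H$ be the probability, over $(u,v)$, that $uf_i+v\in Z$ for some $i\in D$. When this happens, the two sums differ by a nonzero polynomial in $w$, which has at most $n$ roots. Away from these roots, the traces differ for exactly half of all $z$. Thus

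$$(1-\gamma_0)H/2\le d(\varphi(x),\varphi(y))\le H/2.$$

If $|D|\le r$, then $H\le\gamma_0$. We take $\beta=\gamma_0/2$.

If $|D|>cr$, keep $k=\lceil cr\rceil\le(c+1)r$ elements of $D$. Pairwise independence and Bonferroni's inequality give

$$H\ge\pi k-(\pi k)^2/2\ge c\gamma_0(1-\gamma_0)\big(1-(c+1)\gamma_0\big).$$

For small $\gamma_0$, the distance therefore exceeds $c_1\beta$, and $\beta\le1/c_1$. ∎

### Proof of Lemma 7

*Clusters.* Suppose $a'=a_{z,g}$ triggers a removal. Since $a'$ is the mean of $S$ under the weights $w_{z,g}$, the weighted average of

$$\|x-a\|^2-\|x-a'\|^2$$

equals $\|a'-a\|^2>\xi^2$. Each of these differences is at most 1. So the cluster carries at least a $\xi^2/2$ fraction of the weight.

Any two weights differ by a factor of at most $3^B$. The cluster therefore contains at least $3^{-B}\xi^2|S|/2$ vectors. It follows that there are $O(3^B\log m)$ removals, each producing $O(1)$ shells. Both counts are at most $4^B$ for large $m$.

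*The core.* Consider the last pass through step 1, in which $S=S^\circ$ and nothing is removed. The test for $k=0$ shows that the unweighted mean is within $\xi$ of $a$.

Put $\Phi_k=\sum_z\sum_{g\in\{\pm1\}^k}W_{z,g}^{\,\nu}$. All vectors of the shell have the same normalizing denominator $R\ge\sigma$. With $i=i_{k+1}(z)$, we therefore have

$$W_{z,(g,\pm1)}=W_{z,g}\Big(1\pm\frac\tau R(a_{z,g}-a)_i\Big).$$

Let $h=|(a_{z,g}-a)_i|\le1$. Since $\tau\le\sigma$, convexity gives

$$W_{z,(g,\pm1)}^{\,\nu}\le W_{z,g}^{\,\nu}(1+h)^\nu\le W_{z,g}^{\,\nu}(1+2^\nu h).$$

For a uniform offset $o_{k+1}$, the coordinate $i$ is uniform. Hence $\mathbb Eh\le\|a_{z,g}-a\|\le2^{-\nu}$. The minimizing offset thus satisfies $\Phi_{k+1}\le4\Phi_k$.

Since $\Phi_0=n^2|S^\circ|^\nu$, condition (4) and the choice of $\nu$ show that every filter has

$$W_{z,g}\le(n^24^B)^{1/\nu}|S^\circ|\le e^{2B/\nu}|S^\circ|\le e^{\gamma b}|S^\circ|.$$

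The number of vectors passing it is at most

$$W_{z,g}/\Theta_u\le2e^{-(1-5\gamma)b}|S^\circ|\le e^{-(1-6\gamma)b}|S^\circ|.\qquad∎$$

### Proof of Lemma 8

Fix $z$. The filters that a vector passes in this block depend only on its *type*: its role as data or query, its value of $R_a$, and its $B$ bits in the block. There are $O(2^B)$ types, so all linked pairs of types can be listed in time $2^{O(B)}$.

For uniform $g$, both $w_{z,g}$ and $w'_{z,g}$ have mean 1. By Markov's inequality, a type with threshold $\Theta\in\{\Theta_u,\Theta_q\}$ passes with probability at most $1/\Theta$.

Draw $M=\lceil3B/p\rceil$ independent uniform sign vectors. The *load* of a type is the number of them that it passes. Its *allowance* is $\lceil2M/\Theta\rceil+2B$. Consider

$$U=\#\{\text{linked pairs of types with no common filter}\}+\sum_{\text{types}}2^{\text{load}-\text{allowance}}.$$

A linked pair has no common filter with probability at most $e^{-3B}$. Also,

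$$\mathbb E\,2^{\text{load}}\le(1+1/\Theta)^M\le2^{2M/\Theta}.$$

Hence $\mathbb EU=O(4^Be^{-3B}+2^{-B})<1$.

Each summand of $U$ is a product over the $M$ draws, so its conditional expectation can be computed exactly. Fix the draws one at a time, each minimizing the conditional expectation of $U$. This takes time $2^{O(B)}$ and ends with $U<1$. Every linked pair then has a common filter, and every load is below its allowance.

Since $E=1+\rho_u'=s^2+\rho_q'$, the allowances are $O(Be^{(\rho_u'+8\gamma)b})$ for data and $O(Be^{(\rho_q'+8\gamma)b})$ for queries. Multiplying by the $n^2\le e^{\gamma b}$ blocks gives the stated bounds for large $m$. ∎

### Proof of Lemma 9

*Step 1: the angle at the center is small.* Let $\bar x$ be the mean of the core. The average distance from $y$ to the core equals

$$\operatorname*{avg}_{x'\in S^\circ}\|x'-a\|^2+\|y-a\|^2-2\langle\bar x-a,\,y-a\rangle.$$

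Squared norms within a shell differ by at most $2\gamma$. By Lemma 7, $\|\bar x-a\|\le\xi\le\gamma$. Since the core is not dense,

$$\|x-a\|^2+\|y-a\|^2\ge c_2\beta-4\gamma\ge c_0\beta.$$

Together with $\|x-y\|^2\le\beta$, this gives

$$2\langle x-a,y-a\rangle\ge\kappa\big(\|x-a\|^2+\|y-a\|^2\big)\ge2\sigma.$$

Both norms are at most 1, so both are at least $\sigma$. Let $X$ and $Y$ be the unit vectors in the directions $x-a$ and $y-a$. Then $\langle X,Y\rangle\ge\kappa$, and all coordinates of $X$ and $Y$ have absolute value at most $1/\sigma$. Moreover, $\hat x=\mu X$ and $\hat y=\mu'Y$ with $\mu,\mu'\in[1-\gamma,1]$.

*Step 2: a common direction.* Maximize

$$f(\lambda,\lambda')=2\lambda+2s\lambda'-\|\lambda X+\lambda'Y\|^2$$

over $\lambda,\lambda'\ge0$. We have

$$f(\lambda,\lambda')\le2\lambda+2s\lambda'-(\lambda^2+\lambda'^2+2\kappa\lambda\lambda')\le E,$$

and the maximum is attained. Put $u=\lambda X+\lambda'Y$ at a maximizer. The first-order conditions give

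$$\langle u,X\rangle\ge1,\qquad\langle u,Y\rangle\ge s,\qquad\|u\|^2=\lambda+s\lambda'=f(\lambda,\lambda')\le E.$$

In particular, $\lambda+\lambda'\le E/\kappa$. So all coordinates of $u$, $\hat x$ and $s\hat y$ have absolute value at most $\Lambda$. Using $2\mu-\mu^2\ge1-\gamma^2$, the same bound for $\mu'$, and $s^2\gamma\le1$, we obtain

$$2\langle u,\hat x\rangle-\|\hat x\|^2\ge1-\gamma,\qquad 2\langle u,s\hat y\rangle-\|s\hat y\|^2\ge s^2-\gamma,\qquad\|u\|^2\le E.\tag{6}$$

*Step 3: a representative block.* Each left side in (6) is the average, over all coordinates, of a function bounded by $3\Lambda^2$. For uniform $z$, the coordinates of block $z$ are pairwise independent. Each block average therefore has variance at most $9\Lambda^4/B$.

By Chebyshev's inequality, for large $B$ some block has all three averages within $\gamma$ of their true values. Fix such a block $z$, and write $i_k=i_k(z)$.

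*Step 4: many common filters.* Draw the signs $g_k$ independently with $\mathbb Eg_k=\tau u_{i_k}$. Relative to uniform signs, this distribution has density

$$D(g)=\prod_k(1+\tau g_ku_{i_k}).$$

We use $|\ln(1+h)-h+h^2/2|\le|h|^3$ for $|h|\le1/2$. For any vector $v$ with coordinates bounded by $\Lambda$, it gives

$$\left|\,\mathbb E\sum_k\ln(1+\tau g_kv_{i_k})-\frac bB\sum_k\big(2u_{i_k}v_{i_k}-v_{i_k}^2\big)\right|\le B\tau^3\Lambda^3=\gamma b.$$

Taking $v=\hat x$, $v=s\hat y$ and $v=u$, we get

$$\mathbb E\ln w_{z,g}(x)\ge(1-3\gamma)b,\qquad\mathbb E\ln w'_{z,g}(y)\ge(s^2-3\gamma)b,\qquad\mathbb E\ln D(g)\le(E+2\gamma)b.$$

Each logarithm is a sum of $B$ independent terms bounded by 1, so its variance is at most $B=o(b^2)$. With probability at least $1/2$, all three are within $\gamma b$ of their means.

On that event, $x$ and $y$ both pass $(z,g)$, and $D(g)\le e^{(E+3\gamma)b}$. Under uniform signs, the event therefore has probability at least $\frac12e^{-(E+3\gamma)b}\ge p$. ∎

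### Proof of Theorem 5

*Depth.* A cluster edge lowers $\|x-a\|^2$ by at least $\xi^2/2$ for every vector $x$ of the child. A filter edge leaves the center unchanged. So a path has at most $J$ cluster edges.

By Lemma 7, a path has at most $\ln m/((1-6\gamma)b)$ filter edges. Since $b=\Theta(\log m)$, the depth is constant. In particular, only $O(1)$ sequences of edge kinds occur.

All centers are convex combinations of binary vectors, so they lie in $[0,1]^n$. All numbers used are rational. Their bit length grows by a factor $O(B)$ at each change of center, and hence stays polylogarithmic in $m$.

*Construction.* At a node, a vector enters either one cluster child or at most $e^{(\rho_u'+10\gamma)b}$ filter children. By the depth bound and (3), it lies in $O(m^{\rho_u+\eta/2})$ nodes.

By Lemmas 7 and 8, the work at a node, excluding recursive calls, is $|S|\,n^{O(1)}2^{O(B)}$. Within this bound we also store a balanced binary tree on the core, with coordinate sums at its vertices. For small $\zeta$, the total time and space are $O(n^Cm^{1+\rho_u+\eta})$.

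*Correctness of a completed search.* Let $d(x,y)\le\beta$, and suppose $x$ belongs to a visited node. There are three cases.

- If $x$ was removed in a cluster, it belongs to a visited cluster child.
- If $x$ is in a core of size at most $K$, it is scanned.
- Otherwise the core is not dense, since the search did not abort. Lemmas 9 and 8 then put $x$ in a visited filter child.

The depth is finite, so $x$ is eventually scanned. By Lemma 6, a completed search reports exactly the vectors at original distance at most $r$.

*Cost of a search.* Filter edges are followed only from cores of size greater than $K$. A visited path therefore has at most

$$1+\frac{\ln(m/K)}{(1-6\gamma)b}$$

filter edges. At each node the search follows at most $4^B$ cluster edges and at most $e^{(\rho_q'+10\gamma)b}$ filter edges. By (3), it visits at most $2^{O(BJ)}(m/K)^{\rho_q+\eta/2}$ nodes.

Each visit takes time $Kn^{O(1)}2^{O(B)}$. For small $\zeta$, the run takes time

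$$O\!\left(n^Cm^{\rho_q+3\eta/4}K^{1-\rho_q}\right).\tag{7}$$

*Reporting.* Suppose a core is dense for $y$. By Markov's inequality, at least a $1-c_2/c_1$ fraction of it satisfies $d(x,y)\le c_1\beta$. By Lemma 6, these vectors are at original distance at most $cr$.

A run can therefore abort only if $K<t/(1-c_2/c_1)$. The last run has $K=O(1+t)$, and there are $O(\log m)$ runs. Since $\rho_q\le1$, summing (7) proves part 2.

*One approximate neighbor.* Take $K=1$ in (7). If the search completes, it has found every vector within distance $r$.

If it aborts, descend the binary tree of the dense core, always entering the child with the smaller average distance from $y$. These averages are computed from the stored sums. After $O(\log m)$ steps we reach a vector with $d(x,y)\le c_2\beta<c_1\beta$. By Lemma 6, its original distance is at most $cr$. This proves part 1. ∎
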